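\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tn}{\textsc{Tn}}
\newcommand{\Fn}{\textsc{Fn}}
\newcommand{\Un}{\textsc{Un}}
\newcommand{\Lb}{\mathcal{L}_{\textsc{Bcl}}}
\newcommand{\Ls}{\mathcal{L}_{\textsc{Sup}}}
\newcommand{\LN}{\mathcal{L}^{N}_{\textsc{Bcl}}}

\title{A Second-Moment Proof for Bayesian Self-Supervised Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-supervised contrastive learning takes its negatives from unlabeled data, so some of them belong to the class of the anchor. The Bayesian contrastive loss (BCL) of Liu, Wang and Li corrects for this with importance weights. Its main guarantee is that BCL is consistent with the supervised loss, with estimation error at most $\tau^-\sqrt{2\pi/N}$ for $N$ negatives and negative class prior $\tau^-$. This paper derives the guarantee from one identity for the logarithm and the variance of a single weighted score. No concentration inequality, tail integration or exchange of limits is used. Consistency takes a few lines and comes with the rate $\mathcal{O}(\log N/N)$. The error bound holds for every $N$, with a smaller constant, whenever $\tau^-\ge 1/2$, a condition that the class-label model forces. If $\tau^-$ is instead treated as a free parameter, the stated bound fails for small $\tau^-$, and we prove a corrected one.
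\end{abstract}

\section{Introduction}
Contrastive methods train an encoder to score a positive sample above a collection of negative samples \citep{oord}. Without labels, the collection contains false negatives, and the training objective differs from its supervised counterpart \citep{chuang}. \citet{bcl} propose to multiply the score of each unlabeled sample by a weight proportional to its posterior probability of being a true negative. They support the resulting BCL loss with a large-sample guarantee in two parts: consistency with the supervised loss (their Lemma~3.3) and an explicit error bound (their Lemma~3.4).

The weighted sum of scores has the correct mean by construction. The difficulty is that this sum sits inside a logarithm, while the weights can be arbitrarily close to zero. The weighted average therefore has no positive lower bound, and the logarithm is not Lipschitz on its range.

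In this work, we compare the BCL loss and the supervised loss with the same quantity, obtained by replacing the sum with its mean. Each difference is a Jensen gap of the logarithm. Its first-order term has mean zero, and its remainder is controlled by a variance, for any nonnegative summands. A trivial bound on that variance proves consistency. A slightly more careful bound gives the explicit constant.

\section{Related Work}\label{sec:related}
Let $f$ be an encoder into the unit sphere, with temperature $1$ as in the analysis of \citet{bcl}. For an anchor $x\sim p_d$, let $p^+$ and $p^-$ be the data distribution $p_d$ conditioned on having, and on not having, the label of $x$. We define the score of a sample $x'$ by
\[
\hat x=e^{1+f(x)^Tf(x')}\in[1,e^2].
\]
This is the usual score multiplied by $e$, which changes neither the losses nor the weights below. The supervised InfoNCE loss and the BCL loss are
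\begin{equation}\label{eq:losses}
\Ls=\E\log\Big(1+\frac{1}{\hat x^+}\sum_{i=1}^N\hat x_i^-\Big),
\qquad
\Lb=\E\log\Big(1+\frac{1}{\hat x^+}\sum_{i=1}^N\omega(\hat x_i)\,\hat x_i\Big).
\end{equation}
Here $\hat x^+$, $\hat x_i^-$ and $\hat x_i$ are the scores of samples from $p^+$, $p^-$ and $p_d$, drawn independently given $x$. The expectations are over the anchor and all samples.

\citet{wang} show that the unweighted loss, after subtracting $\log N$, converges at rate $\mathcal{O}(N^{-1/2})$. \citet[Proposition~1]{whiteley} improves this to $\mathcal{O}(1/N)$, and \citet{li} obtain that rate for a related loss through algorithmic stability. These results concern summands bounded away from zero, so they do not cover BCL. \citet{chuang} bound the error of their debiased loss by integrating a concentration inequality, after clipping their estimator from below.

The closest argument is that of \citet{bcl}. It treats consistency by dominated convergence. For the error bound, it combines a step from \citet{chuang}, McDiarmid's inequality and a Gaussian integral. Several points in it need repair. Both losses diverge with $N$, so equality of their limits does not control their difference. The borrowed step was derived for a clipped estimator. The unscaled scores are placed in $[-1/e,1/e]$ instead of $[1/e,e]$. Finally, the stated bounded differences produce the factor $1/\tau^-$ instead of $\tau^-$. We use no part of that argument.

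Bounding a Jensen gap by a variance is a known idea; see \citet[Theorem~1 and Example~2]{liao}. The quadratic inequality behind our Lemma~\ref{lem:gap} is a reparametrization of one used by \citet[Lemma~4.1]{fan}, and we bound a second moment by a mean in the manner of \citet{bhatia}. Both facts are proved below where they are needed. Our contribution is their application to BCL, together with the variance estimate that recovers the stated constant.

\section{The Proposed Method}
\subsection{Sampling Populations}\label{sec:model}
We adopt the three conditions of \citet{bcl} in the form in which their proofs use them. Fix an anchor. Let $\phi$ be a density on $[1,e^2]$, which may depend on the anchor, and let $\Phi$ be its distribution function. The minimum and the maximum of two independent draws from $\phi$ have densities $2\phi(1-\Phi)$ and $2\phi\Phi$. A true negative (\Tn) score is distributed as the minimum with probability $\alpha\in[1/2,1]$, and as the maximum otherwise. For a false negative (\Fn), the two probabilities are exchanged. An unlabeled (\Un) sample is a false negative with probability $\tau^+\in(0,1)$ and a true negative with probability $\tau^-=1-\tau^+$.

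With $d=(2\alpha-1)(1-2\Phi)$ and $\delta=\tau^--\tau^+$, the three densities are
\begin{equation}\label{eq:densities}
\phi_{\Tn}=(1+d)\phi,\qquad
\phi_{\Fn}=(1-d)\phi,\qquad
\phi_{\Un}=\tau^-\phi_{\Tn}+\tau^+\phi_{\Fn}=(1+\delta d)\phi .
\end{equation}

The prior $\tau^+$ is the $p_d$-mass of the anchor's class, and it is the same for all anchors. Since the anchor is itself drawn from $p_d$, every class has this mass. Since $\tau^+<1$, there are $C\ge2$ classes. Therefore
\begin{equation}\label{eq:prior}
\tau^+=1/C\qquad\text{and}\qquad \tau^-\ge 1/2 .
\end{equation}
The densities in Eq.~\eqref{eq:densities} also make sense for $\tau^-<1/2$, and our results cover that case as well.

\subsection{Moments of a Weighted Score}
The guarantee concerns hardness level $\beta=0.5$ and the population distribution function $\Phi$. The BCL weight is then
\begin{equation}\label{eq:weight}
\omega=\frac{1+d}{1+\delta d},\qquad\text{so that}\qquad \omega\,\phi_{\Un}=\phi_{\Tn}.
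\end{equation}
By Bayes' rule, $\tau^-\omega(\hat x)=\mathbb{P}(\Tn\mid\hat x)$. This is the posterior interpretation given by \citet{bcl}, and it shows that $0\le\omega\le1/\tau^-$.

Keep the anchor fixed, let $X\sim\phi_{\Tn}$, and put $\theta=\E X\in[1,e^2]$. By Eq.~\eqref{eq:weight}, the weighted score $Y=\omega(\hat x)\hat x$ of an unlabeled sample satisfies
\begin{equation}\label{eq:moments}
\E Y=\theta,\qquad \E Y^2=\E[\omega(X)X^2].
\end{equation}
Both sums in Eq.~\eqref{eq:losses} thus have conditional mean $N\theta$. Replacing either sum by this mean gives the limit form of the loss,
\[
\LN=\E_{x,x^+}\log\big(1+N\theta/\hat x^+\big).
\]
The estimation error is $|\Lb-\LN|$. In their error bound, \citet{bcl} write the finite-sample loss $\Lb$ as $\hat{\mathcal{L}}_{\textsc{Bcl}}$.

\subsection{Theoretical Analysis}
All of our bounds come from the following inequality.

\begin{lemma}[Logarithmic Gap]\label{lem:gap}
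Let $a\ge1$, and let $Y_1,\dots,Y_N\ge0$ be i.i.d.\ with mean $\theta>0$ and finite variance $\sigma^2$. Then
\[
0\le\log\Big(1+\frac{N\theta}{a}\Big)-\E\log\Big(1+\frac1a\sum_{i=1}^NY_i\Big)
\le\frac{\sigma^2}{N\theta^2}\,\min\Big\{\log(1+N\theta),\ \sqrt{N\theta/3}\Big\}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

The summands may vanish, so no clipping is required. We apply the lemma conditionally on $(x,x^+)$, with $a=\hat x^+$. The first term of the minimum gives consistency.

\begin{theorem}[Consistency]\label{thm:cons}
For every encoder satisfying Eq.~\eqref{eq:densities}, every $\tau^-\in(0,1)$ and every $N\ge1$,
\[
|\Lb-\Ls|\le\frac{e^2\log(1+e^2N)}{\tau^-N}.
\]
The same bound holds for $|\Lb-\LN|$. In particular, $\Lb-\Ls\to0$ as $N\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cons}.
\end{proof}

Theorem~\ref{thm:cons} proves Lemma~3.3 of \citet{bcl}, uniformly over encoders and with a rate faster than $N^{-1/2}$. It also shows that $\Lb-\log N$ and $\Ls-\log N$ have the same finite limit, because $\LN-\log N$ is within $e^2/N$ of $\E\log(\theta/\hat x^+)$. The second term of the minimum gives the explicit error bound.

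\begin{theorem}[Finite-Sample Error]\label{thm:err}
In the setting of Section~\ref{sec:model}, and more generally under Eq.~\eqref{eq:densities} with any $\tau^-\ge1/2$, every $N\ge1$ satisfies
\[
0\le\LN-\Lb\le\frac{2}{\sqrt{3N}}<\tau^-\sqrt{\frac{2\pi}{N}} .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:err}.
\end{proof}

Theorem~\ref{thm:err} proves Lemma~3.4 of \citet{bcl} and determines the sign of the error. The idea is that large scores receive small weights, so that weighting adds little variance. If the prior is detached from class labels and allowed to be small, the constant has to change.

\begin{proposition}[Arbitrary Prior]\label{prop:prior}
Regard $\tau^-\in(0,1)$ as a free parameter in Eq.~\eqref{eq:densities}. Then, for every $N\ge1$,
\[
0\le\LN-\Lb\le\frac{4}{\tau^-\sqrt{3N}}<\frac1{\tau^-}\sqrt{\frac{2\pi}{N}} .
\]
For every $N$, there are choices of $\alpha$, $\phi$ and $\tau^-$ for which the bound $\tau^-\sqrt{2\pi/N}$ fails.
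\end{proposition}
\begin{proof}
See Appendix~\ref{app:prior}.
\end{proof}

\section{Conclusion}
The BCL loss and the supervised loss lie below a common limit form, and their distances from it are controlled by the variance of one summand. This proves both consistency and the explicit error bound with elementary calculus. Like the original guarantee, our results concern expected losses with population weights. They do not address the further error from estimating $\alpha$ and $\Phi$ during training.

\paragraph{Impact Statements}
This work concerns the proof of an existing guarantee and introduces no new model, dataset or application.

\begin{thebibliography}{9}
\bibitem[Bhatia and Davis(2000)]{bhatia}
R.~Bhatia and C.~Davis. A better bound on the variance. \emph{American Mathematical Monthly}, 107(4):353--357, 2000.

\bibitem[Chuang et~al.(2020)]{chuang}
C.-Y. Chuang, J.~Robinson, Y.-C. Lin, A.~Torralba, and S.~Jegelka. Debiased contrastive learning. In \emph{NeurIPS}, 2020. arXiv:2007.00224.

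\bibitem[Fan et~al.(2015)]{fan}
X.~Fan, I.~Grama, and Q.~Liu. Exponential inequalities for martingales with applications. \emph{Electronic Journal of Probability}, 20, 2015. arXiv:1311.6273.

\bibitem[Li et~al.(2026)]{li}
Y.~Li, X.~Wei, T.~Yang, and Y.~Ying. Statistical consistency and generalization of contrastive representation learning. In \emph{ICML}, 2026. arXiv:2605.02116.

\bibitem[Liao and Berg(2019)]{liao}
J.~G. Liao and A.~Berg. Sharpening Jensen's inequality. \emph{The American Statistician}, 73(3), 2019. arXiv:1707.08644.

\bibitem[Liu et~al.(2023)]{bcl}
B.~Liu, B.~Wang, and T.~Li. Bayesian self-supervised contrastive learning. arXiv:2301.11673, 2023.

\bibitem[van~den Oord et~al.(2018)]{oord}
A.~van~den Oord, Y.~Li, and O.~Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

\bibitem[Wang and Isola(2020)]{wang}
T.~Wang and P.~Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. In \emph{ICML}, 2020. arXiv:2005.10242.

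\bibitem[Whiteley(2026)]{whiteley}
N.~Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.
\end{thebibliography}

\appendix
\section{Theoretical Analysis}
Appendix~\ref{app:gap} proves the logarithmic inequality. Appendices~\ref{app:cons} and~\ref{app:err} deduce consistency and the error bound, independently of each other. Appendix~\ref{app:prior} treats arbitrary priors.

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
\begin{proof}
For $v,z\ge0$,
\begin{equation}\label{eq:identity}
\log\frac{1+z}{1+zv}=\frac{z(1-v)}{1+z}+(1-v)^2\int_0^z\frac{u\,du}{(1+u)^2(1+uv)} ,
\end{equation}
since both sides vanish at $z=0$ and have $z$-derivative $\frac{1-v}{(1+z)(1+zv)}$. The integrand lies between $0$ and $u/(1+u)^2\le1/(1+u)$. Hence the integral is at most $\log(1+z)$. By Cauchy--Schwarz and $\int_0^\infty u^2(1+u)^{-4}du=1/3$, it is also at most $\sqrt{z/3}$.

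Now set $z=N\theta/a\le N\theta$ and $v=\sum_iY_i/(N\theta)$ in Eq.~\eqref{eq:identity}. Take expectations, using $\E(1-v)=0$ and $\E(1-v)^2=\sigma^2/(N\theta^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons}}\label{app:cons}
\begin{proof}
Condition on $(x,x^+)$. In each loss of Eq.~\eqref{eq:losses}, the summands are i.i.d., lie in $[0,e^2/\tau^-]$, and have mean $\theta\in[1,e^2]$. Their variance is thus at most $e^2\theta/\tau^-\le e^2\theta^2/\tau^-$. Apply Lemma~\ref{lem:gap} and average over $(x,x^+)$. Both $\LN-\Lb$ and $\LN-\Ls$ lie in the interval
\[
\Big[\,0,\ \frac{e^2\log(1+e^2N)}{\tau^-N}\Big],
\]
so they differ by at most its length.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:err}}\label{app:err}
\begin{proof}
Condition on $(x,x^+)$, and let $\sigma^2$ be the variance of a weighted score. Lemma~\ref{lem:gap} places the conditional gap between $0$ and $\sigma^2/(\theta^{3/2}\sqrt{3N})$. Since $4/3<\pi/2\le2\pi(\tau^-)^2$, it suffices to prove
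\[
\sigma^2\le2\theta^{3/2}.
\]
Let $X,X'$ be independent with density $\phi_{\Tn}$. Put $m=\E X^2$, $T(s)=\mathbb{P}(X>s)$ and $\epsilon=2\tau^+(2\alpha-1)\in[0,1]$.

\emph{Removing the weight.} A true negative score is at least the minimum of two draws from $\phi$, so $T\ge(1-\Phi)^2\ge\frac34-\Phi$. Since $\delta\ge0$, we also have $d/(1+\delta d)\le d$ for either sign of $d$. Therefore
\[
\omega=1+\frac{2\tau^+d}{1+\delta d}\le1+\epsilon(1-2\Phi)\le1+\epsilon\big(2T-\tfrac12\big).
\]
Ties have probability zero, so $2\E[T(X)X^2]=\E[\min(X,X')^2]\le\E[XX']=\theta^2$. Eq.~\eqref{eq:moments} now gives
\begin{equation}\label{eq:convex}
\sigma^2=\E[\omega(X)X^2]-\theta^2\le(1-\epsilon)(m-\theta^2)+\epsilon\,\frac m2 .
\end{equation}

\emph{Using the score range.} As $1\le X\le e^2<15/2$, we have $\E[(X-1)(15/2-X)]\ge0$, that is, $m\le(17\theta-15)/2$. Together with $\theta^2\ge4\theta-4$, this yields
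\begin{equation}\label{eq:range}
\max\Big\{m-\theta^2,\ \frac m2\Big\}\le\frac{9\theta-7}{2}\le2\theta^{3/2}.
\end{equation}
The last step follows from the AM--GM inequality $\theta^{3/2}+\theta^{3/2}+\frac{27}{8}\ge\frac92\theta$. Eqs.~\eqref{eq:convex} and~\eqref{eq:range} give $\sigma^2\le2\theta^{3/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:prior}}\label{app:prior}
\begin{proof}
Eq.~\eqref{eq:range} does not involve the prior. Combined with Eq.~\eqref{eq:moments} and $\omega\le1/\tau^-$, it gives $\sigma^2\le m/\tau^-\le4\theta^{3/2}/\tau^-$. The displayed bounds follow from Lemma~\ref{lem:gap} and $16/3<2\pi$.

For the last claim, fix $N$ and a density $\phi$, and take $\alpha=1/2$. Then $\omega=1$, and all three densities in Eq.~\eqref{eq:densities} equal $\phi$. Thus $\LN-\Lb$ does not depend on $\tau^-$. It is positive, because the logarithm is strictly concave and the sum of the scores is not constant. It therefore exceeds $\tau^-\sqrt{2\pi/N}$ for all sufficiently small $\tau^-$.
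\end{proof}

\end{document}
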